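# Learning Execution Policies from Adaptive Contexts with $\widetilde O(d^{2/3}\sqrt n)$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

FABLE personalizes a frozen agent by linear Thompson sampling over history-dependent feasible sets, with regret $\widetilde O(d^{3/2}\sqrt n)$. For arbitrary adaptive menus of polynomially many actions, the minimax rate is now known to be $d^{3/4}\sqrt n$ up to logarithms. We show that this rate can be beaten when the menus come from a moderately large context space, however adaptively the contexts are chosen. Suppose every menu has at most $K$ actions and belongs to a fixed family of $M$ menus, with $K$ and $M$ polynomial in $d$ and $n$. Our policy then has expected regret $\widetilde O(\min\{K,d\}^{1/6}\sqrt{dn})$, and hence $\widetilde O(d^{2/3}\sqrt n)$. This covers FABLE's continuous contexts whenever there are polynomially many task types and feasible sets. For $K\le d$, a polynomial gain persists while $\log M$ is polynomially smaller than $\sqrt K$, and a lower bound shows that this threshold is sharp. The policy is not computationally efficient, and we do not prove that the exponent $2/3$ is optimal.

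## 1 Introduction

An agent that adapts to a user also shapes the situations it meets next. A user who disliked yesterday's web search may phrase today's request differently or withdraw the permission. The current context and feasible actions can therefore depend on the noise in all earlier feedback. D. Jin et al. (2026) allow this dependence in their analysis of FABLE and prove $\widetilde O(d^{3/2}\sqrt n)$ regret against the best feasible action.

Better rates are known for such problems. Optimism gives $\widetilde O(d\sqrt n)$ (Abbasi-Yadkori et al., 2011). For polynomially many actions, T. Jin (2026) obtains $\widetilde O(d^{3/4}\sqrt n)$ and a matching lower bound. That lower bound draws each menu from a high-dimensional continuum. In FABLE, a menu is determined by a five-coordinate context and a feasibility filter. None of these guarantees uses that restriction.

The difficulty is that even a small context space generates exponentially many context sequences, so a union bound over sequences is useless. The learner creates a second dependence, because it chooses which actions to explore using the same noise that it wants to average out.

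**TRACE** (*Thinned, Replayable Adaptive Control of Exploration*) addresses both dependences. It computes its main exploration design from noisy copies of its predictor, and it saves those copies only rarely. It also maintains an estimator whose error is multilinear in the successive update matrices. The analysis can then replace the context sequence by a short random subsequence without introducing bias.

The paper establishes three results.

- For polynomial $K$ and $M$, TRACE has regret $\widetilde O(\min\{K,d\}^{1/6}\sqrt{dn})$, where the best previous exponent was $1/4$ (Theorem 1).
- The guarantee extends to continuous contexts, including those of FABLE (Corollary 1).
- For $K\le d$, a family with $\log M$ of order $\sqrt K+\log d$ already forces the unrestricted minimax rate, up to logarithms (Theorem 2).

## 2 Related Work

**Linear bandits with adaptive menus.** FABLE's guarantee follows the analysis of Agrawal and Goyal (2013). SquareCB has regret $\widetilde O(\sqrt{Kdn})$ (Foster and Rakhlin, 2020). The closest work is T. Jin (2026). For Gaussian noise and $n\ge d^2$, it identifies the minimax rate up to logarithms as $K^{1/4}\sqrt{dn}$ when $K\le d$, and as $\sqrt{dn}\min\{\sqrt d,(d\log K)^{1/4}\}$ when $K\ge d$. We take three ideas from that paper: experts indexed by lists of repairs to a shared estimator, a bonus that transfers an expert's uncertainty to the played action, and a hidden action aligned with the posterior error. Our main new ingredient is an estimator that needs polynomially fewer repairs.

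**Oblivious menus and exploration designs.** When the whole menu sequence is fixed in advance, layered elimination gives $\widetilde O(\sqrt{dn})$ for polynomial $K$ (Auer, 2002; Chu et al., 2011). Its independence argument fails for adaptive contexts. We use layering only inside a simulation. Our designs are regularized versions of the log-determinant barrier of Foster et al. (2020), and our aggregation step is a variant of EXP4 (Auer et al., 2002).

**Estimation from adaptive data.** Adaptive covariates can inflate the error of a linear estimate by a factor of order $\sqrt d$ (Lattimore, 2023). Controlling such bias by description length or information comes from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). Our thinning argument is a form of Maurey's empirical method (Pisier, 1981), and it uses unbiased matrix products as do Neu and Olkhovskaya (2020). The rare state updates resemble online row sampling (Cohen et al., 2016).

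## 3 Learning with a Replayable Exploration Design

### 3.1 Menus and Feedback

The *menu* of round $t$ consists of a feasible set $\mathcal A_t$, with an offset $b_t(a)$ and a feature vector $x_t(a)\in\mathbb R^d$ for each action. We number the actions $1,\dots,|\mathcal A_t|$. The learner selects $a_t$ and observes $y_t=f_t(a_t)+\varepsilon_t$, where

$$
f_t(a)=b_t(a)+x_t(a)^\top\theta_\star,\qquad f_t^\star=\max_{a\in\mathcal A_t}f_t(a),\qquad R_n=\sum_{t=1}^n\big(f_t^\star-f_t(a_t)\big).
$$

We normalize so that $\|\theta_\star\|\le1$ and $\|x_t(a)\|\le X$. In FABLE's notation this means $b_t=\bar b_t+\phi^\top\mu_0$, $x_t=R_b\Lambda_0^{-1/2}\phi$ and $X=R_bL_x/\sqrt{\lambda_0}$.

Let $K$ bound the menu size and $M$ the number of possible menus. Let $1\le\kappa\le\min\{K,d+1\}$ bound the rank of the vectors $\tilde x(a)=(x(a),b(a))$ within a menu. Set

$$
L=\lceil10\log(2n(1+X))\rceil,\qquad h=L+\log(2MK),\qquad k=h+(\kappa h\log 2K)^{1/3},
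$$

$$
\Delta=\sqrt{kd/n},\qquad q=\frac d{kn}=\frac{\Delta^2}{k^2},\qquad \beta=32q,\qquad C_0=1100 .
$$

The target regret is $n\Delta$. Since $R_n\le2n$, we may assume $\Delta\le10^{-3}$, and then $k\le n$. Let $J\le L$ be the least integer with $2^{J-1}\Delta\ge1$. For $j\le J$, put

$$
\lambda_j=2^{J-j}\Delta,\qquad \eta_j=\lambda_j/k,\qquad u_j=h/(\eta_j\Delta).
$$

We write $\pi[g]=\sum_a\pi(a)g(a)$, and "clip" means projection onto $[-1,1]$. All ties are broken by fixed measurable rules. The index $t$ is often omitted.

### 3.2 A Reference Predictor and Two Designs

Let $\mu_t$ be the ridge estimate of $\theta_\star$ from all earlier rounds, with unit regularization. Define $\hat f=\operatorname{clip}(b+x^\top\mu_t)$, its maximizer $\hat a$, and the estimated gaps $\gamma(a)=\hat f(\hat a)-\hat f(a)\in[0,2]$.

For a score $g$, a matrix $U\succ0$ and $\eta>0$, let $\operatorname{Des}(g,U,\eta)$ be a distribution $\pi$ on the menu that maximizes $\pi[g]+\eta\log\det(U+\pi[xx^\top])$. With it we associate

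$$
\Sigma=\pi[xx^\top],\qquad H=U+\Sigma,\qquad w(a)=x(a)^\top H^{-1}x(a),\qquad \rho=\pi[w]\le d .
$$

First-order optimality gives

$$
g(a)+\eta w(a)\le\pi[g]+\eta\rho\qquad\text{for all }a. \tag{1}
$$

The *probe design* $\nu$ maximizes $-\nu[\gamma]+(\Delta/\kappa)\log\det G$, where $G=\nu[\tilde x\tilde x^\top]$. The determinant and inverse are taken on the span of the $\tilde x(a)$. The same optimality condition gives

$$
\nu[\gamma]\le\Delta,\qquad \tilde x(a)^\top G^{-1}\tilde x(a)\le\kappa\big(1+\gamma(a)/\Delta\big). \tag{2}
$$

### 3.3 Noisy Copies of the Predictor

A *query* $(a,u)$ is a simulated observation $o=\sqrt u\,\hat f(a)+\xi$, with a fresh $\xi\sim\mathcal N(0,1)$. It executes no action. Each layer $j<J$ holds a regression state $(V_j,\psi_j)$, initially $(I,0)$. A query adds $u\,x(a)x(a)^\top$ to $V_j$ and $\sqrt u\,x(a)(o-\sqrt u\,b(a))$ to $\psi_j$.

In every round, start with $g_1=0$ and do the following for $j=1,\dots,J-1$.

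1. Set $\pi_j=\operatorname{Des}(g_j,V_j/u_j,\eta_j)$ and query $(a,u_j\pi_j(a))$ for every action $a$.
2. Set $\tilde f_j=b+x^\top V_j^{-1}\psi_j$ and $g_{j+1}=\operatorname{clip}(\tilde f_j)$.
3. Let $a_j^{\rm c}$ maximize $|g_{j+1}-\hat f|-\gamma/2$. Let $\bar\gamma_j$ be the least element of $\{\Delta,2\Delta,\dots,2^J\Delta\}$ that is at least $\gamma(a_j^{\rm c})$. Make the *check query* $(a_j^{\rm c},h/(\Delta\bar\gamma_j))$.

These changes to the states are undone at the end of the round, unless it is a *commit round*.

### 3.4 A Multilinear Estimator and Its Repairs

Layer $J$ holds $(U_t,\theta_t)$, initially $(\beta I,0)$. Its design is $\pi_J=\operatorname{Des}(g_J,U_t,\eta_J)$, with associated quantities $\Sigma_t,H_t,w_t$. Put $D_t=U_t^{-1}-H_t^{-1}$. Diagonalizing $U$ and $\Sigma$ simultaneously shows that

$$
0\preceq D\preceq U^{-1},\quad H^{-1}\Sigma=DU,\quad H^{-1}\Sigma H^{-1}\preceq D,\quad DUD\preceq D,\quad UDU\preceq\Sigma. \tag{3}
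$$

In a commit round, $U_{t+1}=U_t+U_tD_tU_t/L$. Otherwise $U_{t+1}=U_t$.

Let $\chi_t$ indicate a *step round*, in which $a_t\sim\pi_J$. With $f^\theta=b+x^\top\theta_t$, define

$$
\theta_{t+1}=\theta_t+\chi_t\beta H_t^{-1}\big(x(a_t)y_t-\pi_J[xf^\theta]\big),\qquad
\check f(a)=f^\theta(a)+x(a)^\top H_t^{-1}\pi_J[x(\hat f-f^\theta)].
$$

The policy tracks how noise propagates through this recursion by means of

$$
F_t=\chi_t\beta D_tU_t,\qquad Y_t=\chi_t\beta^2\big(D_t+H_t^{-1}x(a_t)x(a_t)^\top H_t^{-1}\big).
$$

For a sequence $c=(c_1,\dots,c_n)$ in $\mathbb R^d$, define its *backward sequence* $r$ and a seminorm by

$$
r_{n+1}=0,\qquad r_t=c_t+(I-F_t)^\top r_{t+1},\qquad \|c\|_*^2=\|r_1\|^2+\sum_tr_{t+1}^\top Y_tr_{t+1}.
$$

Let $\langle\cdot,\cdot\rangle_*$ be the associated bilinear form. Let $[t,v]$ denote the sequence with $v$ in position $t$ and zeros elsewhere. For sequences supported on positions up to $t$, the form is known before $a_t$ is selected. Finally, put

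$$
z_t(a)=U_tH_t^{-1}x_t(a),\qquad v_t(a)=z_t(a)/\sqrt{C_0\beta w_t(a)},
$$

with $v_t(a)=0$ if $w_t(a)=0$ or $a\notin\mathcal A_t$.

A *repair* is a triple $(s,a,\ell)$ with $s\le n$, $a\le K$ and $\ell\in\{\pm1,\dots,\pm n\}$. An *expert* $e$ is a list of at most $n$ repairs, and its initial weight is $W_1(e)=\frac12(4n^2K)^{-|e|}$. These weights sum to at most one. In round $t$, the expert forms $c=\sum\ell\,[s,v_s(a)]$ over its repairs with $s\le t$. It predicts

$$
f_t^e(a)=\check f(a)-\langle c,[t,z_t(a)]\rangle_*
$$

and recommends a maximizer $a_t^e$ of $f_t^e+\gamma/8$.

### 3.5 The Complete Policy

**Algorithm 1 (TRACE).** In each round:

1. Compute $\hat f$, $\nu$, the layers and the recommendations. Let $p_t$ be the law of $a_t^e$ when $e$ is drawn in proportion to $W_t$.
2. Draw a mode from the table below, then draw $a_t$ and observe $y_t$.
3. Update $\mu_t$, $\theta_t$ and $U_t$. Keep the new states $(V_j,\psi_j)$ only in commit mode.
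4. Set $\hat y(a)=8\,\tilde x(a)^\top G^{-1}\tilde x(a_t)y_t$ in probe mode and $\hat y=0$ otherwise. With $\alpha=\Delta/(400\kappa)$, set
$$W_{t+1}(e)=W_t(e)\exp\!\big(\alpha(\hat y+\tfrac5{16}\gamma)(a_t^e)\big).$$

| Mode | Probability | Action |
|---|---|---|
| commit | $q$ | $\hat a$ |
| step | $1/8$ | drawn from $\pi_J$ |
| probe | $1/8$ | drawn from $\nu$ |
| expert | $1/8$ | drawn from $p_t$ |
| design $j<J$ | $\Delta/(8J\lambda_j)$ | drawn from $\pi_j$ |
| check $j<J$ | $\Delta/(8J\bar\gamma_j)$ | $a_j^{\rm c}$ |
| greedy | the remainder, at least $1/8$ | $\hat a$ |

The policy needs $n,K,\kappa,X$ and an upper bound on $M$. It does not need to know the family of menus.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Linear feedback).** We have $|f_t(a)|\le1$. Given everything that precedes $y_t$, the noise satisfies $\mathbb E e^{s\varepsilon_t}\le e^{s^2/2}$ for all $s\in\mathbb R$.

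**Assumption 2 (Boundedness).** We have $\|\theta_\star\|\le1$ and $\|x_t(a)\|\le X$.

**Assumption 3 (Predictable menus).** Each menu is nonempty and is revealed before the learner's randomization in that round. It may depend on $\theta_\star$ and on the entire past.

**Assumption 4 (Menu family).** Every menu belongs to a deterministic family $\mathfrak M$ of at most $M$ menus, each with at most $K$ actions.

Assumptions 1–3 are those of FABLE's theorem, after normalization. Assumption 4 measures a feature of its model that the theorem leaves unused. By the lower bound of T. Jin (2026), some such restriction is necessary to improve polynomially on $d^{3/4}\sqrt n$.

### 4.2 Regret of replayable exploration

**Theorem 1 (Feasible-oracle regret of TRACE).** *Under Assumptions 1–4, for $n\ge\max\{2,d^2\}$ and a universal constant $C$,*

$$
\mathbb E R_n\le CL^C\sqrt{dn\big(h+(\kappa h\log2K)^{1/3}\big)},\qquad h=L+\log(2MK).
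$$

*In particular, if $K$, $M$ and $X$ are polynomial in $d$ and $n$, then*

$$
\mathbb E R_n=\widetilde O\big(\min\{K,d\}^{1/6}\sqrt{dn}\big)=\widetilde O(d^{2/3}\sqrt n).
$$

For comparison, let $k_0=\sqrt{\min\{K,d+1\}\log2K}$. When $\log K\le d$, the bound of T. Jin (2026) is $\widetilde O(\sqrt{dnk_0})$. Theorem 1 replaces $k_0$ by at most $h+h^{1/3}k_0^{2/3}$.

**Corollary 1 (Continuous contexts).** *Suppose Assumptions 1–3 hold. Suppose the learner can round each menu to a member of a fixed family of $M$ menus, preserving its actions and the feature bound, and changing each mean reward by at most $1/n$. Then some policy satisfies the bound of Theorem 1 with $\kappa=\min\{K,d+1\}$.*

FABLE's context is a task type together with four numbers in $[0,1]$. Its feature dictionary is affine in these numbers, and its default score uses them only through a fixed set of thresholds. Let $B_0$ bound the norm of the unnormalized parameter. In the feature map, round the four numbers down to a grid of mesh $1/\lceil2n(1+B_0)\rceil$. With $N_{\rm task}$ task types and $N_{\rm feas}$ possible feasible sets, Corollary 1 applies with

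$$
M=O\big(N_{\rm task}N_{\rm feas}\,n^4(1+B_0)^4\big).
$$

The regret is thus $\widetilde O(d^{2/3}\sqrt n)$ whenever $K$, $N_{\rm task}$, $N_{\rm feas}$ and the norm bounds are polynomial.

**Theorem 2 (Necessary dependence on the family size).** *There are universal constants $c,C>0$ with the following property. Let $2\le K\le d$ and $n\ge d^2$, and let $m$ be a power of two with $C\log K\le m\le\sqrt{K/2}$. There is a family of at most $d2^m$ menus such that, for every policy, some instance satisfying Assumptions 1–4 with this family and $X=1$ has*

$$
\mathbb ER_n\ge c\sqrt{dnm/\log K}.
$$

Thus, for $K\le d$, the regret is $\widetilde O(K^{1/4-\epsilon/6}\sqrt{dn})$ when $\log M\le K^{1/2-\epsilon}$. It is $\widetilde\Omega(K^{1/4}\sqrt{dn})$ in the worst case when $K$ is large and $\log M\ge\sqrt K+\log d$. Appendices A and B contain the proofs.

## 5 Conclusion

The cost of adaptive contexts depends on how many menus the environment can choose from. For polynomial families of polynomial-size menus, TRACE lowers the best known rate from $d^{3/4}\sqrt n$ to $d^{2/3}\sqrt n$.

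The guarantee is in expectation, assumes a known horizon, and concerns a new policy that enumerates exponentially many experts. It does not improve the bound for FABLE's own sampler. For polynomial $M$, we leave open where the minimax rate lies between $\sqrt{dn}$ and $d^{2/3}\sqrt n$.

## Appendix A: Proof of Theorem 1

Write $\operatorname{Av}(Z)=n^{-1}\mathbb E\sum_tZ_t$. The symbol $\lesssim$ hides a factor $CL^C$ with $C$ universal. Since $k\le3dh$, we have $qnh=dh/k\ge1/3$.

We fix versions of the environment's conditional laws that satisfy the assumptions for every past. Let $P_t$ be the law of $a_t$ just before the mode is drawn, and put $\epsilon_t^2=P_t[(\hat f-f)^2]$.

**Accuracy of the reference predictor.** Let $\Lambda_t$ be the ridge matrix and $\Xi_t=\|\mu_t-\theta_\star\|_{\Lambda_t}^2$. For the played feature $x$, put $s=x^\top\Lambda_t^{-1}x$ and $\delta=x^\top(\mu_t-\theta_\star)$. The Sherman–Morrison formula gives

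$$
\Xi_{t+1}-\Xi_t=\frac{2\delta\varepsilon_t+s\varepsilon_t^2-\delta^2}{1+s}.
$$

Also $(\hat f-f)^2(a_t)\le\min\{4,\delta^2\}\le(\delta^2+4s)/(1+s)$. The terms $s/(1+s)$ sum to at most $\log\det\Lambda_{n+1}\le dL$. Taking expectations and summing,

$$
\operatorname{Av}(\epsilon^2)\le(1+5dL)/n. \tag{4}
$$

**Effective ranks.** For $j<J$, a commit increases $\log\det V_j$ by at least $\rho_j$. It increases $\log\det U_t$ by at least $\rho_J/(2L)$.

Each of these log-determinants increases by at most $dL$ in total. This holds because a layer's query precisions sum to at most $2n^2$ per round, $UDU\preceq\Sigma$, and $\beta\ge n^{-2}$. A commit has conditional probability $q$, so

$$
\operatorname{Av}(\rho_j)\le2L^2k\qquad(j\le J). \tag{5}
$$

**Information revealed by the queries.** Sum over the queries of round $t$ to define

$$
\mathcal L_t'=\tfrac12\sum\Big[\big(o-\sqrt u f(a)\big)^2-\big(o-\sqrt u\hat f(a)\big)^2\Big],\qquad \mathcal L_t=\max\{\mathcal L_t',0\}.
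$$

This is a Gaussian log-likelihood ratio. Hence $\mathbb Ee^{-\mathcal L'_t}=1$ and $\mathbb E\mathcal L'_t=\frac12\mathbb E\sum u(\hat f-f)^2(a)$. The first identity implies $\mathbb E\mathcal L_t\le\mathbb E\mathcal L_t'+1$.

The precision of each query is at most $8Jhn/d$ times the probability of drawing the corresponding mode and playing the queried action. Therefore $\sum u(\hat f-f)^2(a)\le8J(hn/d)\epsilon_t^2$, and (4) gives

$$
\operatorname{Av}(\mathcal L)\lesssim h. \tag{6}
$$

**Replay and change of measure.** A *round item* consists of a time, a menu in $\mathfrak M$, labels $(a_j^{\rm c},\bar\gamma_j)_{j<J}$ for that menu, a commit flag and one spare bit. A *script* $\mathfrak s$ is a list of round items with increasing times, followed by a list of repairs at those times. Write $|\mathfrak s|$ for its length and $\mathcal T(\mathfrak s)$ for its set of times. The number $N_0$ of possible entries is at most $4nM(K(J+1))^J+2n^2K$, so $\log(2N_0)\le2Lh$.

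Pad with queries of precision zero, so that each layer makes exactly $K+1$ queries per round. Given a script and query answers for its rounds, we can *replay* it. That is, we run the layers through those rounds only, reading menus, labels and commit decisions from the script. Replay produces the designs and the matrices $U_t,H_t$ without using $\hat f$, $\theta_t$ or any feedback.

A script is *faithful* to a trajectory if it includes every commit round and records the menus, labels and commit flags correctly. Replaying a faithful script with the trajectory's answers reproduces the actual designs and matrices.

Let $\mathbb P$ be the law of the trajectory. For a fixed script, define $\mathbb Q_{\mathfrak s}$ in two stages. Before round 1, replay the script and answer each query by $\sqrt uf(a)+\xi$, where $f$ is the true mean function of the scripted menu and $\xi$ is a fresh standard normal. Then run the actual interaction, but give the policy these stored answers in the rounds of $\mathcal T(\mathfrak s)$.

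**Lemma 1.** *For some set of scripts, let $\Phi_{\mathfrak s}$ be functions of the trajectory with $\mathbb E_{\mathbb Q_{\mathfrak s}}e^{\Phi_{\mathfrak s}}\le1$. Let $\mathfrak s$ be a faithful script from this set, chosen using the whole trajectory and possibly extra randomness. Then*

$$
\mathbb E\Phi_{\mathfrak s}\le1+\mathbb E\Big[2Lh|\mathfrak s|+\sum_{t\in\mathcal T(\mathfrak s)}\mathcal L_t\Big].
$$

*Proof.* Under $\mathbb Q_{\mathfrak s}$, each stored answer is conditionally normal given the past, with unit variance and the mean supplied by the replay. All other conditional laws agree with those under $\mathbb P$. On trajectories to which $\mathfrak s$ is faithful, therefore,

$$
\frac{d\mathbb Q_{\mathfrak s}}{d\mathbb P}=\exp\Big(-\sum_{t\in\mathcal T(\mathfrak s)}\mathcal L'_t\Big).
$$

The sum over scripts of $\frac12(2N_0)^{-|\mathfrak s|}e^{\Phi_{\mathfrak s}}\,d\mathbb Q_{\mathfrak s}/d\mathbb P$ has $\mathbb P$-expectation at most one. Keep only the chosen term and apply Jensen's inequality to its logarithm. ∎

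**Accuracy of the noisy copies.** Put

$$
E_j=\max_a\{|g_j(a)-\hat f(a)|-\gamma(a)/2\}\ge0,\qquad S_j=2E_j+\eta_j\rho_j .
$$

Then $\hat f(\hat a)-\frac32\gamma-E_j\le g_j\le\hat f(\hat a)-\frac12\gamma+E_j$. Substituting into (1), for a general action and for $\hat a$, shows that in layer $j$

$$
\eta_jw(a)\le\tfrac32\gamma(a)+S_j,\qquad \pi_j[\gamma]\le2S_j. \tag{7}
$$

**Lemma 2.** *For every $j\le J$, $\operatorname{Av}(S_j)\lesssim\lambda_j$.*

*Proof.* Fix $j<J$. For its check query $(a,u)$ with answer $o$, define

$$
\iota_t=\frac{o-\sqrt u\,\tilde f_j(a)}{\sqrt{1+u\,w(a)/u_j}},\qquad Z_t=\frac{\hat f(a)-\tilde f_j(a)}{\sqrt{1/u+w(a)/u_j}}.
$$

Under $\mathbb P$, $Z_t$ is the conditional mean of $\iota_t$, so $\mathbb EZ_t^2\le\mathbb E\iota_t^2$.

Consider a script consisting only of commit rounds, and compute $\iota$ in its replay. The queries of layer $j$ depend only on the script and the answers in lower layers. Under $\mathbb Q_{\mathfrak s}$, those answers are independent of the noises $\xi$ of layer $j$. Conditionally on them, layer $j$ is a Gaussian regression with a fixed design.

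If $\theta_\star$ were drawn from $\mathcal N(0,I)$ in that regression, the $\iota_t$ would be independent standard normal innovations. Hence $\iota=T_1\theta_\star+T_2\xi$ with $T_1T_1^\top+T_2T_2^\top=I$. For the actual parameter, $\|\iota\|^2\le2+2\|T_2\xi\|^2$, and so

$$
\mathbb E_{\mathbb Q_{\mathfrak s}}\exp\big(\|\iota\|^2/8-1-|\mathfrak s|\big)\le1.
$$

Apply Lemma 1 to the script of actual commit rounds. The mode is drawn after the queries, so (6) gives $qn\operatorname{Av}(\iota^2)\lesssim1+qnh$. Thus $\operatorname{Av}(Z^2)\lesssim h$.

At the checked action, $\bar\gamma_j\le2\gamma(a)+\Delta$. With (7), this gives

$$
|\hat f(a)-\tilde f_j(a)|\le|Z_t|\sqrt{\tfrac\Delta h\big(\tfrac72\gamma(a)+\Delta+S_j\big)}\le\tfrac18\big(\tfrac72\gamma(a)+\Delta+S_j\big)+\tfrac{2\Delta}hZ_t^2.
$$

Clipping can only reduce this error, and the checked action attains $E_{j+1}$. Hence

$$
S_{j+1}\le\tfrac14(S_j+\Delta)+4\Delta Z_t^2/h+\eta_{j+1}\rho_{j+1}.
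$$

By (5), $\operatorname{Av}(S_{j+1})/\lambda_{j+1}\le\frac12\operatorname{Av}(S_j)/\lambda_j+CL^C$. Since $E_1\le1\le\lambda_1$, the claim follows by induction. ∎

**Stability of the estimator.** Let $\Gamma_1=I$ and $\Gamma_{t+1}=(I-F_t)\Gamma_t(I-F_t)^\top+Y_t$. Unrolling the recursion shows that $\|[t,v]\|_*^2=v^\top\Gamma_tv$.

**Lemma 3.** *With probability at least $1-1/n$, $\Gamma_t\preceq C_0\beta U_t^{-1}$ for all $t\le n$.*

*Proof.* We use the inequality of Lieb and Thirring (1976): for $P,Q\succeq0$ and $L\ge1$,

$$
\operatorname{tr}(PQP)^L\le\operatorname{tr}(P^{2L}Q^L).
$$

Put $N=U^{1/2}\Gamma U^{1/2}/\beta+100I$ and $A=U^{1/2}DU^{1/2}$, so that $0\preceq A\preceq I$. Let $N'$ be the next value of $N$. Only commit and step rounds change it.

In a commit round, the eigenvalues of $N'$ are at most those of $(I+A/L)^{1/2}N(I+A/L)^{1/2}$. Since $(I+A/L)^L\preceq I+2A$,

$$
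\operatorname{tr}N'^L\le\operatorname{tr}N^L+2\operatorname{tr}(AN^L). \tag{8}
$$

In a step round, $N'\preceq N_-+T$, where

$$
N_-=(I-\beta A)N(I-\beta A),\qquad T=\beta(201A+\varphi\varphi^\top),\qquad \varphi=U^{1/2}H^{-1}x(a_t).
$$

By (1) and $|g_J|\le1$, we have $\|\varphi\|^2\le w(a_t)\le2k/\Delta+d$. As $n\ge d^2$ and $k\ge L$, it follows that $\|T\|\le97/L$. Also $N_-\succeq97I$, so $T'=N_-^{-1/2}TN_-^{-1/2}\preceq I/L$.

Apply Lieb–Thirring to $N_-^{1/2}(I+T')N_-^{1/2}$, using $(I+T')^L\preceq I+2LT'$. By (3), the mean of $\varphi\varphi^\top$ over $a_t\sim\pi_J$ is at most $A$. Therefore

$$
\mathbb E_{a_t}\operatorname{tr}N'^L\le\operatorname{tr}N_-^L+404L\beta\operatorname{tr}(AN_-^{L-1}).
$$

We bound $\operatorname{tr}N_-^L$ in two ways. First, Lieb–Thirring gives

$$
\operatorname{tr}N_-^L\le\operatorname{tr}N^L-\beta\operatorname{tr}(AN^L).
$$

Second, $N$ has the same spectrum as $N_-^{1/2}(I-\beta A)^{-2}N_-^{1/2}$, and $(I-\beta A)^{-2}\succeq I+2\beta A$. Convexity of $Q\mapsto\operatorname{tr}Q^L$ therefore gives

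$$
\operatorname{tr}N_-^L\le\operatorname{tr}N^L-2L\beta\operatorname{tr}(AN_-^L).
$$

Average these two bounds. Since $L\beta\le1$ and $404s^{L-1}-s^L\le404^L$ for $s\ge0$,

$$
\mathbb E_{a_t}\operatorname{tr}N'^L\le\operatorname{tr}N^L-\tfrac\beta2\operatorname{tr}(AN^L)+d\,404^L. \tag{9}
$$

The two modes have probabilities $q$ and $1/8$, and $2q=\beta/16$. By (8) and (9), $\operatorname{tr}N_t^L+(n+1-t)d\,404^L$ is a nonnegative supermartingale with initial value at most $(n+1)d\,404^L$. The maximal inequality gives, with probability at least $1-1/n$,

$$
\max_t\|N_t\|\le404\,\big(n(n+1)d\big)^{1/L}\le404e\le C_0.\qquad∎
$$

Let $\tau$ be the first round in which this matrix inequality fails or $y_t^2>L$, with $\tau=n+1$ if there is none. Lemma 3 and the sub-Gaussian tail bound give $\mathbb P(\tau\le n)\le2/n$. For $t<\tau$ we have $\|[t,v_t(a)]\|_*\le1$, because $z_t(a)^\top U_t^{-1}z_t(a)\le w_t(a)$.

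**Counting the repairs.** Put $\delta_t=\theta_t-\theta_\star$. Then

$$
\delta_{t+1}=(I-F_t)\delta_t+\zeta_t,\qquad \zeta_t=\chi_t\beta H_t^{-1}\big(x(a_t)y_t-\pi_J[xf]\big).
$$

For any $c$ with backward sequence $r$, summation by parts gives

$$
\sum_tc_t^\top\delta_t=r_1^\top\delta_1+\sum_tr_{t+1}^\top\zeta_t. \tag{10}
$$

We construct an expert $e^\star$ in hindsight. Let $\ell_t=\lceil12L\sqrt{k+\mathcal L_t}\rceil$, start from $c=0$, and visit in order the rounds $t<\tau$ with $\ell_t\le n$. While some action satisfies

$$
\big|v_t(a)^\top\delta_t-\langle c,[t,v_t(a)]\rangle_*\big|>\ell_t,
$$

append the repair $(t,a,\pm\ell_t)$ with the sign of this discrepancy, and add $\pm\ell_t[t,v_t(a)]$ to $c$. Stop permanently if $n$ repairs have been made.

Let $B$ be the number of repairs and $t_1,\dots,t_B$ their times. A repair at time $t$ increases $\sum_sc_s^\top\delta_s-\frac12\|c\|_*^2$ by at least $\ell_t^2/2$. The final $c$ therefore satisfies

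$$
\tfrac12\sum_{i\le B}\ell_{t_i}^2\le\sum_tc_t^\top\delta_t-\tfrac12\|c\|_*^2. \tag{11}
$$

**Lemma 4.** $\mathbb EB\lesssim dh/k^2$.

*Proof.* We first thin the backward recursion. Given the trajectory, draw independent $\omega_t\sim\operatorname{Bernoulli}(q')$, where $q'=2C_0\beta\le1$. Define

$$
\hat r_{n+1}=0,\qquad \hat r_t=c_t+(I-\omega_tF_t/q')^\top\hat r_{t+1}.
$$

Since $\hat r_{t+1}$ does not depend on $\omega_t$, we have $\mathbb E_\omega\hat r=r$. Also $\hat r_t=0$ for $t\ge\tau$.

The sequence $\hat r$ is the backward sequence of $c+c'$, where $c_t'=(1-\omega_t/q')F_t^\top\hat r_{t+1}$. The $c'_t$ are martingale differences in reverse time. By (3), $F_tU_t^{-1}F_t^\top\preceq Y_t$. Hence

$$
\begin{aligned}
\mathbb E_\omega\|c+c'\|_*^2&=\|c\|_*^2+\sum_{t<\tau}\mathbb E_\omega\, c_t'^\top\Gamma_tc_t'\\
&\le\|c\|_*^2+\frac{C_0\beta}{q'}\sum_t\mathbb E_\omega\,\hat r_{t+1}^\top Y_t\hat r_{t+1}\le\|c\|_*^2+\tfrac12\mathbb E_\omega\|c+c'\|_*^2 .
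\end{aligned}
$$

Thus

$$
\mathbb E_\omega\|c+c'\|_*^2\le2\|c\|_*^2. \tag{12}
$$

Next, for any sequence $r$, put $\phi_t(a)=\chi_t\beta r_{t+1}^\top H_t^{-1}x_t(a)$, $\alpha_0=1/(8L)$, and

$$
\Phi(r)=\sum_t\Big(\alpha_0r_{t+1}^\top\zeta_t-\alpha_0^2(r_{t+1}^\top\zeta_t)^2-2\alpha_0^2\pi_J[\phi_t^2]\Big).
$$

Suppose $r$ is fixed before round 1. Given the past and the mode, $r_{t+1}^\top\zeta_t$ is then centered, with second moment at most $2\pi_J[\phi_t^2]$. The inequality $e^{s-s^2}\le1+s+s^2$ holds for all real $s$ (compare Delyon, 2009). It follows that $\mathbb Ee^{\Phi(r)}\le1$. The same argument applies under every $\mathbb Q_{\mathfrak s}$, conditionally on the stored answers.

Take the faithful script that lists the commit rounds, the rounds with $\omega_t=1$, the repair rounds, and the repairs. Let the spare bit of round $t$ be $\omega_t\chi_t$. Replay determines every nonzero $c_t$ and $\omega_tF_t$, and hence determines $\hat r$.

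For a fixed script, the sequence computed in this way is known before round 1 under $\mathbb Q_{\mathfrak s}$. So Lemma 1 applies. Together with (6) and $(q+q')n\lesssim d/k$, it gives

$$
\mathbb E\Phi(\hat r)\le CL^C\frac{dh}k+\mathbb E\sum_{i\le B}(4Lh+\mathcal L_{t_i}). \tag{13}
$$

For $t<\tau$ and any $r$, (3) and $y_t^2\le L$ give

$$
(r_{t+1}^\top\zeta_t)^2+2\pi_J[\phi_t^2]\le2L\phi_t(a_t)^2+4\pi_J[\phi_t^2]\le2L\,r_{t+1}^\top Y_tr_{t+1}.
$$

Also $\hat r_1^\top\delta_1\le1+\|\hat r_1\|^2/4$. Consequently,

$$
\hat r_1^\top\delta_1+\sum_t\hat r_{t+1}^\top\zeta_t\le1+8L\Phi(\hat r)+\tfrac14\|c+c'\|_*^2 .
$$

Average over $\omega$ and use (10)–(12). This yields

$$
\tfrac12\sum_{i\le B}\ell_{t_i}^2\le1+8L\,\mathbb E_\omega\Phi(\hat r).
$$

Since $8L(4Lh+\mathcal L_t)\le\ell_t^2/4$, the last term of (13) can be absorbed on the left. We obtain $k\,\mathbb EB\le\mathbb E\sum_i\ell_{t_i}^2\lesssim dh/k$. ∎

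**Accuracy of the repaired expert.** By definition,

$$
\check f(a)-f(a)=z_t(a)^\top\delta_t+x(a)^\top H_t^{-1}\pi_J[x(\hat f-f)].
$$

By Cauchy–Schwarz and $\pi_J\le8P_t$, the second term has magnitude at most $\epsilon_t\sqrt{8w_t(a)}$. Suppose $B<n$, $t<\tau$ and $\ell_t\le n$. The construction of $e^\star$, the inequality $s\sqrt w\le\eta w/12+3s^2/\eta$, and (7) give

$$
|f_t^{e^\star}(a)-f(a)|\le\sqrt{w_t(a)}\big(\ell_t\sqrt{C_0\beta}+\sqrt8\,\epsilon_t\big)\le\frac{\gamma(a)}8+\sigma_t,
$$

where

$$
\sigma_t=\frac{S_J}{12}+\frac6{\eta_J}\big(C_0\beta\ell_t^2+8\epsilon_t^2\big).
$$

The recommendation rule then implies

$$
f_t^\star\le(f+\gamma/4)(a_t^{e^\star})+2\sigma_t .
$$

This also holds when $\ell_t>n$, since then $\sigma_t\ge1$.

We have $\beta/\eta_J=32\Delta/k$ and $d/(n\eta_J)=\Delta$. So (4), (6) and Lemma 2 give $\operatorname{Av}(\sigma)\lesssim\Delta$. The events $\tau\le n$ and $B=n$ cost at most $4+2\mathbb EB\lesssim n\Delta$ in expectation. Therefore

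$$
\mathbb E\sum_t\big[f_t^\star-(f+\gamma/4)(a_t^{e^\star})\big]\lesssim n\Delta. \tag{14}
$$

**Aggregating the experts.** Let $\mathbb E_t$ denote conditional expectation just before the mode is drawn. Then $\mathbb E_t\hat y(a)=f(a)$. Write $\alpha\hat y(a)=sy_t$, where $s$ is the coefficient specified in Algorithm 1. By (2),

$$
|s|\le0.06,\qquad \mathbb E_ts^2\le\alpha(\Delta+\gamma(a))/50 .
$$

Given the mode and the action, Assumption 1 bounds the mean of $e^{\pm sy_t}$ by $1\pm sf(a_t)+2s^2$. Hence

$$
\log\mathbb E_te^{\pm\alpha\hat y(a)}\le\pm\alpha f(a)+\alpha(\Delta+\gamma(a))/16. \tag{15}
$$

Use the plus sign, Jensen's inequality, and Hoeffding's lemma for $p_t$. They show that the logarithm of the total weight increases in conditional expectation by at most $\alpha(p_t[f+\frac38\gamma]+\Delta)$. Put $\mathcal H=\mathbb E\log(1/W_1(e^\star))$. Since the total weight is at least the weight of $e^\star$,

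$$
\mathbb E\sum_t(\hat y+\tfrac5{16}\gamma)(a_t^{e^\star})\le\mathbb E\sum_tp_t[f+\tfrac38\gamma]+n\Delta+\mathcal H/\alpha .
$$

The minus sign in (15) shows that

$$
\sum_eW_1(e)\exp\Big(\alpha\sum_t\big(f-\hat y-\tfrac{\Delta+\gamma}{16}\big)(a_t^e)\Big)
$$

has expectation at most one. Keeping the term $e^\star$ and applying Jensen's inequality,

$$
\mathbb E\sum_t\big(f-\hat y-\tfrac{\Delta+\gamma}{16}\big)(a_t^{e^\star})\le\mathcal H/\alpha .
$$

By Lemma 4 and $k^3\ge\kappa h\log2K$,

$$
\frac{\mathcal H}\alpha\lesssim\frac\kappa\Delta\Big(1+\frac{dh\log2K}{k^2}\Big)\lesssim\frac{dk}\Delta=n\Delta .
$$

Put $R_t^p=f_t^\star-p_t[f]$. Adding the two comparator inequalities to (14) gives

$$
\operatorname{Av}(R^p)\le\tfrac38\operatorname{Av}(p[\gamma])+CL^C\Delta. \tag{16}
$$

**Final rate.** The greedy and expert modes each have probability at least $1/8$. Hence $|\hat f-f|(\hat a)\le3\epsilon_t$ and $p_t[|\hat f-f|]\le3\epsilon_t$, which gives

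$$
p_t[\gamma]\le R_t^p+6\epsilon_t,\qquad f_t^\star-\hat f(\hat a)\le R_t^p+3\epsilon_t .
$$

By (4), $\operatorname{Av}(\epsilon)\lesssim\Delta$. So (16) implies $\operatorname{Av}(R^p)+\operatorname{Av}(p[\gamma])\lesssim\Delta$.

The mode probabilities, (2) and (7) give

$$
P_t[\gamma]\le p_t[\gamma]+2\Delta+\sum_{j\le J}\frac{2\Delta S_j}{\lambda_j}.
$$

By Lemma 2, $\operatorname{Av}(P[\gamma])\lesssim\Delta$. Finally,

$$
f_t^\star-P_t[f]\le\big(f_t^\star-\hat f(\hat a)\big)+P_t[\gamma]+\epsilon_t .
$$

Summing over $t$ proves $\mathbb ER_n\lesssim n\Delta=\sqrt{kdn}$. ∎

## Appendix B: Additional Theoretical Results

### B.1 Proof of Corollary 1

Let $f_t^\circ$ be the mean function of the rounded menu. Give TRACE the rounded menu scaled by $1/2$, and the feedback $(y_t+\xi_t)/2$, where $\xi_t\sim\mathcal N(0,1)$ is independent.

Compare this with the experiment in which $\xi_t$ has mean $f_t^\circ(a_t)-f_t(a_t)$. In that experiment the input to TRACE satisfies Assumptions 1–4, so Theorem 1 applies. The relative entropy between the two experiments is at most $1/(2n)$. By Pinsker's inequality, their expected regrets differ by at most $\sqrt n$. Undoing the scaling costs a factor of two, and undoing the rounding costs at most $2$. ∎

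### B.2 Proof of Theorem 2

**The menus.** Let $G=\lfloor K/m\rfloor\ge2m$ and $D=\lfloor d/(Gm)\rfloor$. Form $D$ disjoint *chunks* of coordinates, each consisting of $G$ *groups* of size $m$. Let $H_1,\dots,H_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix.

A chunk and a vector $s\in\{\pm1\}^m$ define a menu with zero offsets. For each group $g$ of the chunk and each $i\le m$, it contains the vector $x_{g,i}=(s\odot H_i)/\sqrt m$ supported on $g$, where $\odot$ is the coordinatewise product. There are at most $d2^m$ such menus.

Devote $m$ blocks of $T=\lfloor n/(Dm)\rfloor$ rounds to each chunk. The blocks occupy at least $n/2$ rounds, and any menu of the family may be used afterwards. The noise is standard normal. Draw $\theta\sim\mathcal N(0,\sigma^2I)$, where

$$
\sigma^2=\frac{c_0G}{T\log K}
$$

and $c_0$ is a small universal constant. Note that $d/(2n)\le G/T\le2d/n$.

**One block.** Each block uses up one group, whose coordinates we reveal at the end of the block. Given the resulting history $\mathcal G$, the parameter on the current chunk is $\theta=\mu+\Sigma^{1/2}z$ with $z$ standard normal. The matrix $\Sigma\preceq\sigma^2I$ is block diagonal and vanishes on used groups.

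Choose $g$ uniformly among the unused groups, of which there are at least $G/2$. Choose $i\le m$ uniformly. Throughout the block, present the menu with

$$
s=H_i\odot\operatorname{sign}(z_g).
$$

Afterwards reveal $(g,i,\theta_g)$. The menu is then a function of revealed quantities, so the posterior keeps its stated form.

On the unused groups, the average eigenvalue of $\Sigma^{-1}$ is at most $\sigma^{-2}+2T/G\le2\sigma^{-2}$. By Jensen's inequality,

$$
\mathbb E\,x_{g,i}^\top\theta=\sqrt{\frac2{\pi m}}\;\mathbb E\operatorname{tr}\Sigma_g^{1/2}\ge\sigma\sqrt{m/\pi}. \tag{17}
$$

**The learner's reward.** Form $z^\circ$ by replacing $z_g$ with a fresh standard normal vector, and put $\theta^\circ=\mu+\Sigma^{1/2}z^\circ$. Let $|z_g|$ denote coordinatewise absolute values. Given $\mathcal G$, the variables $s$, $g$, $i$, $|z_g|$ and $z^\circ$ are independent. Unconditionally, $\theta^\circ$ has law $\mathcal N(0,\sigma^2I)$ on the chunk and is independent of $s$.

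Let $\mathbb P^\circ$ be the experiment in which this block's rewards use $\theta^\circ$. Under $\mathbb P^\circ$, the played vector $x_t$ is independent of $(g,i,|z_g|)$ given $(\mathcal G,s,z^\circ)$. It therefore lies in group $g$ with conditional probability at most $2/G$.

Since $z_g=s\odot H_i\odot|z_g|$, averaging $z_gz_g^\top$ over $i$ and $|z_g|$ gives the identity. Hence, for a universal $C_1$,

$$
\mathbb E^\circ\big(x_t^\top(\theta-\theta^\circ)\big)^2\le\frac4G\Big(\sigma^2+\mathbb E\max_x(x^\top\Sigma^{1/2}z^\circ)^2\Big)\le\frac{C_1\sigma^2\log K}G,
$$

where the maximum is over the menu. The chain rule gives $\operatorname{KL}(\mathbb P^\circ\|\mathbb P)\le C_1c_0$. By Pinsker's inequality, $x_t$ lies in group $g$ with $\mathbb P$-probability at most $2/G+\sqrt{C_1c_0}$.

The vector $\theta-\theta^\circ$ is supported on group $g$ and has expected squared norm at most $2m\sigma^2$. By Cauchy–Schwarz,

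$$
\mathbb E\,x_t^\top\theta\le\sigma\sqrt{2\log K}+\sigma\sqrt{2m\big(2/G+\sqrt{C_1c_0}\big)}\le\sigma\sqrt m/4,
$$

provided $c_0$ is small and the constant $C$ in the theorem is large. Together with (17), this shows that the regret averaged over the prior is at least $n\sigma\sqrt m/8$.

**Restricting to the unit ball.** Since $n\ge d^2$, a small $c_0$ ensures $\sigma^2\le1/(8d)$. Then

$$
\mathbb P(\|\theta\|>1)\le2^{d/2}e^{-1/(4\sigma^2)}\le e^{-d}.
$$

Regret is at most $2n\|\theta\|$. This event therefore contributes at most $2n\sigma\sqrt d\,e^{-d/2}\le n\sigma\sqrt m/16$ when $C$ is large. So some $\theta$ with $\|\theta\|\le1$ has expected regret at least $n\sigma\sqrt m/16\ge c\sqr{dnm/\log K}$. ∎
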